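\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\K}{\mathsf{K}}
\newcommand{\CK}{\mathsf{C}}
\newcommand{\Most}{\mathsf{M}}
\newcommand{\LL}{\mathcal{L}^{\#}}
\newcommand{\Sys}{\mathbf{EL}^{\#}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\Ar}{\mathfrak{N}}
\newcommand{\Net}{\mathcal{R}}
\newcommand{\supp}{\mathrm{supp}}
\newcommand{\kn}{\mathrm{kn}}
\newcommand{\Sh}{\mathit{Sh}}
\newcommand{\Ack}{\mathrm{Ack}}
\newcommand{\res}{{\upharpoonright}}
\newcommand{\ext}[2]{[\![#1]\!]_{#2}}
\newcommand{\code}[1]{\ulcorner #1\urcorner}
\newcommand{\ax}[1]{\mathtt{#1}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{A Decidable Epistemic Logic with Counting on Impure Simplicial Complexes with Unboundedly Many Agents}
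\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Arguments about fault-tolerant systems count the living agents, and they are meant to work for any number of agents. In this paper, we study a one-variable term-modal language for such arguments on impure simplicial complexes. It has individual knowledge, distributed and common knowledge of groups defined by formulas, and Presburger constraints on the sizes of such groups. Its epistemic operators apply to sentences only. We prove that when there are infinitely many agents, finitely many of whom are alive at each facet, satisfiability is decidable and Ackermann-complete. For the same semantics, we give a weakly complete axiomatization with finitary rules on top of the underlying logic of counting. In contrast, the sentences valid for every finite set of agents are not recursively enumerable, even if the only quantifiers are ``some'' and ``most''. Finally, we show that adding iterated distributed knowledge destroys decidability.
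\end{abstract}

\section{Introduction}\label{sec.intro}

A \emph{simplicial complex} describes a distributed system through its local states: a vertex is a local state of some agent, and a maximal face, or \emph{facet}, is a global state \cite{HKR}. Two facets look the same to the agents whose vertices they share, so the complex is also a model of epistemic logic \cite{GLR21}. When agents may crash or stay away, different facets contain different agents, and the complex is called \emph{impure}.

Propositional epistemic logic has received both a two-valued semantics \cite{GLR22} and a three-valued semantics \cite{vD} on impure complexes. Yang \cite{Yang} proposed instead a \emph{term-modal} language, in which variables refer only to living agents and knowledge operators apply only to sentences. An open formula $\phi$ of this language picks out a group at every facet. This led Yang to the operator $\K_\phi$ of \emph{intensional distributed knowledge}, where $\K_\phi\alpha$ says that the living agents who satisfy $\phi$ jointly know $\alpha$.

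These logics fix a finite set of agents in advance, and $\K_\phi$ is a case distinction over its subsets. But arguments in fault-tolerant computing are meant to work for any number of agents, and they \emph{count}: a majority has voted, fewer than a third are faulty, and so on. So we would like a single logic with $\K_\phi$ and with terms $\#\phi$ for the number of living agents who satisfy $\phi$. Can such a logic be axiomatized, or even decided?

There are two ways to give up the fixed set of agents. We may ask for validity over \emph{every finite} set of agents. Or we may take an \emph{infinite} set of agents, finitely many of whom are alive in each global state. The second option corresponds to computing with unknown or unbounded participation \cite{MT,KW}, since it does not build a bound on the number of participants into each model. The two options give different logics. For example, consider two camps $p$ and $q$, and the sentence
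\[
\K_\bot\big(\neg\K_p(\#p\ge\#q)\wedge\neg\K_q(\#q\ge\#p)\big).
\]
Here $\K_\bot$, the knowledge of the empty group, ranges over all facets. So the sentence says that neither camp ever knows that it is at least as large as the other. It fails whenever there are finitely many agents: from a facet where $\#p$ is largest, we could move to one where $\#q$ is larger, and then to one where $\#p$ is larger still. But it holds in the complex with facets $\{v_1,\dots,v_i,w_1,\dots,w_j,z_{ij}\}$ for $i,j\ge1$, where $p$ holds of the $v$'s and $q$ of the $w$'s.

In this paper, we answer the question for both options. Our language has one variable $x$, names for agents, arithmetical constraints on the terms $\#\phi$, and three operators that apply to sentences: individual knowledge $\K_x$, distributed knowledge $\K_\phi$ and common knowledge $\CK_\phi$. When the constraints come from Presburger arithmetic, the results are the following.
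\begin{itemize}
\item[(i)] With infinitely many agents and finite facets, satisfiability is decidable and Ackermann-complete (Theorems \ref{thm.dec} and \ref{thm.ack}).
\item[(ii)] For the same semantics, there is a sound and weakly complete Hilbert system. It adds finitely many schemes and finitary rules to the decidable set of non-modal laws of counting (Theorem \ref{thm.comp}).
\item[(iii)] The sentences valid over every finite set of agents are not recursively enumerable, even if we count only with ``some'' and ``most''. The same holds for finite complexes and for pure complexes (Theorem \ref{thm.fin}).
\item[(iv)] The logic in (i) becomes undecidable if we add the transitive closure of $\K_\phi$ (Theorem \ref{thm.star}).
\end{itemize}
Decidability in (i) extends to every expansion of Presburger arithmetic with a decidable theory. Completeness in (ii) extends to every expansion, provided that its laws of counting are taken as axioms.

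The positive results grow out of an observation in \cite{Yang}: $\K_\phi$ lacks negative introspection, because a group need not know who its members are. A facet that a group considers possible contains the group, but it may also contain further agents of the same kinds. We show that, as a consequence, a description of a facet that witnesses the ignorance of one group also works for every smaller group with the same knowledge. The cases without a witness then form an upward closed set, which has finitely many minimal elements by Dickson's Lemma. This makes the decision procedure terminate. It also lets us do without an infinitary rule, once negative introspection is made conditional on the size of the group.

Groups given by descriptions have a long history in epistemic logic. Non-rigid groups are studied in \cite{MoT,GH}, and B\'ilkov\'a, Christoff and Roy \cite{BCR} axiomatize their common and distributed knowledge. Halpern and Shore \cite{HS} and Humml and Schr\"oder \cite{HuS} obtain decidable logics of common knowledge for rigid groups, with no fixed finite set of agents. Naumov and Tao \cite{NT} axiomatize distributed knowledge with quantifiers over agents, and Padmanabha and Ramanujam \cite{PR} show that two-variable term-modal logic is decidable. None of these works treats comparisons between the sizes of non-rigid groups. For logics that compare sizes, see \cite{vBI}.

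Technically, the closest work concerns first-order modal logics with a fixed set of modalities. Gabelaia et al.\ \cite{GKWZ} used well-quasi-orders to decide modal logics with expanding domains. Artale et al.\ \cite{AHKMW} study monodic fragments with counting. They show that global consequence is undecidable over constant domains with two $\mathbf{S5}$ modalities. They also use Dickson's Lemma to obtain decidable, Ackermann-hard logics over expanding domains, on frames without infinite ascending chains. In our setting the counted objects are the knowers themselves, domains may both grow and shrink, and there is no chain condition. We borrow quasi-models with multiplicities from this line of work, elimination of types from \cite{Pratt}, the iteration of upward closed sets from \cite{ACJT}, and tree-like models for distributed knowledge from \cite{FHV,Yang}.

We proceed as follows. Section \ref{sec.lang} defines the language and its semantics. Section \ref{sec.quasi} shows that models can be replaced by sets of numerical descriptions of facets. Section \ref{sec.dec} derives the decision procedure and the axiomatization. Section \ref{sec.lower} proves the lower bounds, and Section \ref{sec.con} concludes. The longer proofs are collected in Appendix \ref{sec.app}.

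\section{Language and Semantics}\label{sec.lang}

Let $\mathbf{A}$ and $\mathbf{P}$ be countably infinite sets of agents and of unary predicates. Let $\Ar$ be an expansion of $(\NN,0,1,+,<)$ by finitely many relations and functions. We speak of the \emph{Presburger case} when nothing is added.

\begin{definition}[$\LL$]
The \emph{formulas} $\phi$ and the \emph{sentences} $\alpha$ of $\LL$ are given by
\begin{align*}
\phi &::= p_x \mid x\doteq a \mid \K_x\alpha \mid \alpha \mid \neg\phi \mid (\phi\wedge\phi)\\
\alpha &::= \top \mid \theta(\#\phi_1,\dots,\#\phi_k) \mid \K_\phi\alpha \mid \CK_\phi\alpha \mid \neg\alpha \mid (\alpha\wedge\alpha)
\end{align*}
where $p\in\mathbf{P}$, $a\in\mathbf{A}$, and $\theta$ is a first-order formula of $\Ar$ with $k\ge0$ free variables. We call $p_x$, $x\doteq a$ and $\K_x\alpha$ \emph{local atoms}. A formula is \emph{local} if it is a Boolean combination of local atoms and $\top$.

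We abbreviate $\#\phi>0$ by $\exists\phi$, $\neg\exists\neg\phi$ by $\forall\phi$, and $\#\phi>\#\neg\phi$ by $\Most\phi$. We often write $p$ for $p_x$.
\end{definition}

For instance, $\Most\,\K_x\Most p$ says that most living agents know that most living agents satisfy $p$. If $p$ means ``faulty'', then $\CK_{\neg p}(3\cdot\#p<\#\top)$ says that it is common knowledge among the correct agents that fewer than a third of the living are faulty.

\begin{definition}[Simplicial Model]
A \emph{model} is a tuple $(\mathcal{V},C,\chi,\ell)$. Here $\mathcal{V}$ is a non-empty set of vertices, and $C$ is a family of non-empty \emph{finite} subsets of $\mathcal{V}$ that contains all singletons and is closed under non-empty subsets. The maximal members of $C$ are the \emph{facets}, and we require every member of $C$ to lie in a facet. The coloring $\chi:\mathcal{V}\to\mathbf{A}$ is injective on each facet, and $\ell:\mathbf{P}\to\wp(\mathcal{V})$ is the labeling.

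A model is \emph{pure} if all its facets have the same set of colors. It is \emph{bounded} if the sizes of its facets have a finite upper bound.
\end{definition}

The models that use finitely many colors are exactly the simplicial models of \cite{Yang}, taken over all finite sets of agents. All of them are bounded.

\begin{definition}[The Semantics]
Fix a model, and let $F,G,F_0,F_1,\dots$ range over its facets. We define the extension $\ext{\phi}{F}\subseteq F$ of a formula and the truth of a sentence simultaneously:
\begin{center}
\begin{tabular}{|lcl|}
\hline
$v\in\ext{p_x}{F}$ & iff & $v\in\ell(p)$\\
$v\in\ext{x\doteq a}{F}$ & iff & $\chi(v)=a$\\
$v\in\ext{\K_x\alpha}{F}$ & iff & $G\Vdash\alpha$ for all $G$ with $v\in G$\\
$v\in\ext{\alpha}{F}$ & iff & $F\Vdash\alpha$\\
\hline
$F\Vdash\theta(\#\phi_1,\dots,\#\phi_k)$ & iff & $\Ar\vDash\theta(|\ext{\phi_1}{F}|,\dots,|\ext{\phi_k}{F}|)$\\
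$F\Vdash\K_\phi\alpha$ & iff & $G\Vdash\alpha$ for all $G\supseteq\ext{\phi}{F}$\\
$F\Vdash\CK_\phi\alpha$ & iff & $F_m\Vdash\alpha$ for all $m\ge0$ and all $F=F_0,\dots,F_m$\\
 & & with $\ext{\phi}{F_j}\cap F_{j+1}\ne\emptyset$ for each $j<m$\\
\hline
\end{tabular}
\end{center}
Here $v\in F$, and $\top$, $\neg$, $\wedge$ have their usual meaning. A sentence is \emph{satisfiable} if it is true at some facet of some model, and \emph{valid} if its negation is not satisfiable.
\end{definition}

Two facts will be used throughout. First, whether a vertex satisfies a local formula does not depend on the facet in which we consider it. Second, the intersection of two distinct facets is a proper subset of each. In particular, $\K_\top\alpha$ is equivalent to $\alpha$.

Note that $\LL$ subsumes the sentences of \cite{Yang}. By the normal form proved there, it suffices to translate $[x:=a]\phi$, for $\phi\in\{p_x,\bot\}$, as $\forall(x\doteq a\to\phi)$, and to translate $[\vec x:=\vec a]\K_{\vec x}\alpha$ as $\bigwedge_i\exists(x\doteq a_i)\to\K_{\bigvee_i x\doteq a_i}\alpha$. A fixed finite set $A$ of agents is imposed by the sentence $\K_\bot\forall\bigvee_{a\in A}x\doteq a$.

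\section{Equivalence of Models and Quasi-Models}\label{sec.quasi}

Fix a sentence $\alpha_0$. Let $B$ be the set of sentences that occur in it, including $\alpha_0$ itself and those that occur in subscripts or under $\#$. The \emph{relevant atoms} are the atoms $p_x$ and $x\doteq a$ that occur in $\alpha_0$, together with $\K_x\beta$ for all $\beta\in B$.

A \emph{type} is a truth assignment to the relevant atoms. Let $T$ be the finite set of all types, and let $\kn(t)$ be the set of $\beta\in B$ such that $t$ makes $\K_x\beta$ true. We read a type as a conjunction of literals, and a set $\tau\subseteq T$ as the disjunction of its members, with $\emptyset$ read as $\bot$. These formulas are local, so each vertex of a model has a type that is independent of the facet.

For $n\in\NN^T$ and $\tau\subseteq T$, let $n(\tau)=\sum_{t\in\tau}n(t)$ and $\supp(n)=\{t\mid n(t)\ge1\}$. Let $n\res\tau$ be the vector that agrees with $n$ on $\tau$ and is $0$ elsewhere. Vectors are ordered componentwise.

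We describe a facet by recording how many vertices of each type it has, and what each union of types knows.

\begin{definition}[Description]
A \emph{profile} is a function $\kappa:\wp(T)\to\wp(B)$. A \emph{description} is a pair $d=(n,\kappa)$ of a vector $n\in\NN^T$ and a profile. The description of a facet $F$ is $(n_F,\kappa_F)$, where $n_F(t)=|\ext{t}{F}|$ and $\kappa_F(\tau)=\{\beta\in B\mid F\Vdash\K_\tau\beta\}$.
\end{definition}

Since $\kappa_F(T)$ consists of the members of $B$ that are true at $F$, a profile determines a set $\phi^\kappa\subseteq T$ for each subformula $\phi$ of $\alpha_0$. If $\phi$ is a sentence, $\phi^\kappa$ is $T$ when $\phi\in\kappa(T)$ and $\emptyset$ otherwise. If $\phi$ is a local atom, $\phi^\kappa$ is the set of types that make it true. In the remaining cases, $\neg$ and $\wedge$ act as complement and intersection.

\begin{definition}[Coherence]
A description $(n,\kappa)$ is \emph{coherent} if the following hold.
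\begin{itemize}
\item[(C1)] $n(T)\ge1$, no type in $\supp(n)$ makes two atoms of the form $x\doteq a$ true, and $n((x\doteq a)^\kappa)\le1$ for each relevant atom of this form.
\item[(C2)] If $\tau\cap\supp(n)\subseteq\tau'$, then $\kappa(\tau)\subseteq\kappa(\tau')$.
\item[(C3)] If $n(t)\ge1$, then $\kn(t)\subseteq\kappa(\{t\})$, with equality if $n(t)=1$.
\item[(C4)] Membership in $\kappa(T)$ obeys the truth tables for $\top$, $\neg$ and $\wedge$ on $B$. For the other members of $B$:
\begin{itemize}
\item $\theta(\#\phi_1,\dots,\#\phi_k)\in\kappa(T)$ iff $\Ar\vDash\theta(n(\phi_1^\kappa),\dots,n(\phi_k^\kappa))$;
\item $\K_\phi\beta\in\kappa(T)$ iff $\beta\in\kappa(\phi^\kappa)$;
\item $\CK_\phi\beta\in\kappa(T)$ iff $\beta\in\kappa(T)$ and $\CK_\phi\beta\in\kn(t)$ for all $t\in\phi^\kappa\cap\supp(n)$.
\end{itemize}
\end{itemize}
\end{definition}

If $\beta$ is true at a facet but the group $\sigma$ does not know it, then another facet must contain this group and falsify $\beta$. The next definition says what we need from that other facet.

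\begin{definition}[Request]
A \emph{request} is a triple $(u,\mu,\beta)$, where $u\in\NN^T$, $\mu$ is a profile and $\beta\in B$. For $\sigma\subseteq T$, let $\kappa^\sigma$ be the profile $\tau\mapsto\kappa(\tau\cap\sigma)$. A description $(n,\kappa)$ \emph{issues} the request $(n\res\sigma,\kappa^\sigma,\beta)$ whenever $\beta\in\kappa(T)\setminus\kappa(\sigma)$. A description $(n',\kappa')$ \emph{serves} $(u,\mu,\beta)$ if
\begin{itemize}
\item[(S1)] $u\le n'$ and $u(T)<n'(T)$;
\item[(S2)] $\mu(\tau)\subseteq\kappa'(\tau)$ for all $\tau\subseteq T$, with equality whenever $u(\tau)=n'(\tau)$;
\item[(S3)] $\beta\notin\kappa'(T)$.
\end{itemize}
We write $(u,\mu,\beta)\le(u',\mu',\beta')$ if $u\le u'$, $\mu=\mu'$ and $\beta=\beta'$.
\end{definition}

Condition (S2) says that a group may know more in the new facet only if it has gained a member. Although this condition tests two numbers for equality, it becomes easier to meet as $u$ decreases.

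\begin{lemma}\label{lem.mono}
A description that serves a request also serves every smaller request.
\end{lemma}

\begin{proof}
Let $(n',\kappa')$ serve $(u,\mu,\beta)$, and let $u_0\le u$. Clearly (S1), (S3) and the inclusions in (S2) hold for $u_0$. If $u_0(\tau)=n'(\tau)$, then $u_0\le u\le n'$ gives $u(\tau)=n'(\tau)$, so $\mu(\tau)=\kappa'(\tau)$.
\end{proof}

For individual and common knowledge, we need facets that meet in a single vertex. Write $(n,\kappa)\sim_t(n',\kappa')$ if $n(t),n'(t)\ge1$, $n(T),n'(T)>1$ and $\kappa(\emptyset)=\kappa'(\emptyset)$.

\begin{definition}[Quasi-Model]
A set $D$ of coherent descriptions \emph{supports} a coherent description $d=(n,\kappa)$ if the following hold.
\begin{itemize}
\item[(Q1)] Every request issued by $d$ is served by a member of $D$.
\item[(Q2)] If $t\in\supp(n)$ and $\beta\in\kappa(T)\setminus\kn(t)$, then $d\sim_t(n',\kappa')$ for some $(n',\kappa')\in D$ with $\beta\notin\kappa'(T)$.
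\item[(Q3)] If $\CK_\phi\beta\in B\setminus\kappa(T)$, then there is a \emph{$(\phi,\beta)$-path} from $d$ through $D$. By this we mean a sequence $d=d_0,\dots,d_m$, with $m\ge0$, $d_j=(n_j,\kappa_j)$ and $d_1,\dots,d_m\in D$, such that $\beta\notin\kappa_m(T)$ and, for each $j<m$, $d_j\sim_td_{j+1}$ for some $t\in\phi^{\kappa_j}$.
\end{itemize}
$D$ is a \emph{quasi-model} if it supports each of its members.
\end{definition}

\begin{theorem}\label{thm.quasi}
$\alpha_0$ is satisfiable iff some quasi-model has a member $(n,\kappa)$ with $\alpha_0\in\kappa(T)$.
\end{theorem}

The proof, given in Appendix \ref{app.quasi}, glues facets together along a tree. The main point is that (S2), which relates only neighboring facets, controls the knowledge of a group throughout the tree.

\section{Decidability and Axiomatization}\label{sec.dec}

We now compute the largest quasi-model. Let $D_0$ be the set of all coherent descriptions, and let $D_{i+1}$ be the set of coherent descriptions supported by $D_i$. A larger set supports more descriptions. So, by induction, $D_0\supseteq D_1\supseteq\cdots$, and every quasi-model is contained in every $D_i$.

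These sets may be infinite, so we need to represent them and to show that the sequence stops. Call a set $X$ of descriptions \emph{definable} if, for each of the finitely many profiles $\kappa$, some formula $\theta_\kappa$ of $\Ar$ defines $\{n\mid(n,\kappa)\in X\}$.

\begin{lemma}\label{lem.stop}
Every $D_i$ is definable, and there is an $m$ such that $D_m$ is the largest quasi-model. If the first-order theory of $\Ar$ is decidable, then a definition of $D_m$ can be computed from $\alpha_0$.
\end{lemma}

\begin{proof}
Let $U_i$ be the set of requests served by no member of $D_i$. It is upward closed by Lemma \ref{lem.mono}. The \emph{shadow} of $(n,\kappa)$ consists of $\supp(n)$, $\kappa$ and the truth value of $n(T)>1$. Let $\Sh_i$ be the set of shadows of members of $D_i$. Relative to $D_i$, condition (Q1) says that $d$ issues no request in $U_i$. Conditions (Q2) and (Q3) depend only on the shadow of $d$ and on $\Sh_i$. So $D_{i+1}$ is determined by $U_i$ and $\Sh_i$.

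Dickson's Lemma states that every infinite sequence $w_0,w_1,\dots$ in $\NN^k$ has $w_i\le w_j$ for some $i<j$. There are finitely many pairs $(\mu,\beta)$, so the same holds for requests. Hence each $U_i$ has finitely many minimal elements, and the chain $U_0\subseteq U_1\subseteq\cdots$ is eventually constant. So is the chain $\Sh_0\supseteq\Sh_1\supseteq\cdots$, since there are finitely many shadows. Once $U_i=U_{i+1}$ and $\Sh_i=\Sh_{i+1}$, we have $D_{i+1}=D_{i+2}$. Then $D_{i+1}$ is a quasi-model, and therefore the largest one.

For fixed $\kappa$, conditions (C1)--(C4) are first-order conditions on $n$, so $D_0$ is definable. To define $D_{i+1}$, we add two conditions to those for $D_0$. The first is that $u\not\le n\res\sigma$ whenever $\beta\in\kappa(T)\setminus\kappa(\sigma)$ and $(u,\kappa^\sigma,\beta)$ is minimal in $U_i$. The second is that the shadow of $(n,\kappa)$ is among those allowed by (Q2) and (Q3). Both are finite Boolean combinations of linear inequalities. They can be computed from the minimal elements of $U_i$ and from $\Sh_i$; for (Q3), this is a search in a finite graph.

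Now suppose that the theory of $\Ar$ is decidable. From a definition of $D_i$ we can compute $\Sh_i$. For each $(\mu,\beta)$, we can also write a formula saying that $(u,\mu,\beta)$ is minimal in $U_i$. It has finitely many solutions, so we can search for a number that bounds all their entries, and then list them. Thus we can compute the stages in turn, and recognize when $U_i$ and $\Sh_i$ repeat.
\end{proof}

\begin{theorem}\label{thm.dec}
Satisfiability of $\LL$-sentences is decidable iff the first-order theory of $\Ar$ is decidable. In particular, it is decidable in the Presburger case.
\end{theorem}

\begin{proof}
If the theory is decidable, compute $D_m$ and test whether it has a member with $\alpha_0\in\kappa(T)$. By Theorem \ref{thm.quasi}, this decides whether $\alpha_0$ is satisfiable. Conversely, a closed formula of $\Ar$ is itself an $\LL$-sentence, which is satisfiable iff it is true in $\Ar$.
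\end{proof}

Let $\Ack$ be the Ackermann function. Following \cite{Schmitz}, \textsc{Ackermann} is the class of problems decidable in time $\Ack(h(l))$ on inputs of length $l$, for some primitive recursive $h$. Hardness for this class refers to primitive recursive many-one reductions. Appendix \ref{app.upper} analyzes the procedure above and proves:

\begin{proposition}\label{prop.upper}
In the Presburger case, satisfiability of $\LL$-sentences is in \textsc{Ackermann}.
\end{proposition}

We turn to the axiomatization. The usual role of tautologies is played by the sentences that are true whatever the epistemic operators mean.

\begin{definition}[Law of Counting]
A \emph{valuation} consists of a finite non-empty set $S$, a subset of $S$ for each local atom, and a truth value for each sentence of the form $\K_\phi\alpha$ or $\CK_\phi\alpha$. The sets for the atoms $x\doteq a$ must be pairwise disjoint and have at most one element each. All other formulas are evaluated by the clauses of Section \ref{sec.lang}, with $S$ in place of $F$. A \emph{law of counting} is a sentence that is true in all valuations.
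\end{definition}

The truth of a sentence in a valuation depends only on finitely many truth values and on the sizes of finitely many Boolean combinations of local atoms. This dependence is expressible in $\Ar$. So the laws of counting form a decidable set whenever the theory of $\Ar$ is decidable.

In the following system, $k$ is any numeral, $\phi$ and $\psi$ are arbitrary formulas, and $\lambda$ is a \emph{local} formula.

\begin{center}
{\small
The System $\Sys$\\[0.4em]
\begin{tabular}{ll}
\multicolumn{2}{l}{\textbf{Axiom Set I}}\\
\hline
$\ax{COUNT}$ & All laws of counting\\
$\ax{K}$ & $\K_\phi(\alpha\to\beta)\to(\K_\phi\alpha\to\K_\phi\beta)$\\
$\ax{T}$ & $\K_\phi\alpha\to\alpha$\\
$\ax{MONO}$ & $\forall(\phi\to\psi)\to(\K_\phi\alpha\to\K_\psi\alpha)$\\
$\ax{MEM}$ & $\exists(\phi\wedge\K_x\alpha)\to\K_\phi\alpha$\\
$\ax{ONE}$ & $(\#\phi=1\wedge\K_\phi\alpha)\to\exists(\phi\wedge\K_x\alpha)$\\
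$\ax{FIX}$ & $\CK_\phi\alpha\leftrightarrow(\alpha\wedge\forall(\phi\to\K_x\CK_\phi\alpha))$\\[0.5em]
\multicolumn{2}{l}{\textbf{Axiom Set II}}\\
\hline
$\ax{TOP}$ & $\alpha\to\K_\top\alpha$\\
$\ax{MAX}$ & $(\#\phi\ge k\wedge\exists\neg\phi)\to\K_\phi(\#\top>k)$\\
$\ax{MAX}_x$ & $\#\top>1\to\forall\,\K_x(\#\top>1)$\\
$\ax{SELF}$ & $\K_\bot(\exists\lambda\to\alpha)\to\forall(\lambda\to\K_x\alpha)$\\
$\ax{SIZE}$ & $\#\lambda\ge k\to\K_\lambda(\#\lambda\ge k)$\\
$\ax{PI}$ & $\K_\lambda\alpha\to\K_\lambda\K_\lambda\alpha$\\
$\ax{NI}$ & $(\#\lambda\ge k\wedge\neg\K_\lambda\alpha)\to\K_\lambda(\#\lambda\le k\to\neg\K_\lambda\alpha)$\\[0.5em]
\multicolumn{2}{l}{\textbf{Rules}}\\
\hline
$\ax{MP}$ & From $\alpha$ and $\alpha\to\beta$, infer $\beta$\\
$\ax{NEC}$ & From $\alpha$, infer $\K_\bot\alpha$\\
$\ax{IND}$ & From $\gamma\to(\alpha\wedge\forall(\phi\to\K_x\gamma))$, infer $\gamma\to\CK_\phi\alpha$\\
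\hline
\end{tabular}}
\end{center}

The first set relates the three kinds of knowledge. In the second set, $\ax{TOP}$, $\ax{MAX}$ and $\ax{MAX}_x$ express that facets are maximal, and the other axioms express that local properties belong to vertices. Axiom $\ax{PI}$ is the positive introspection principle of \cite[Section 5]{Yang}. Axiom $\ax{NI}$ replaces negative introspection: an ignorant group with at least $k$ members knows that it is ignorant \emph{unless it has more than $k$ members}.

\begin{theorem}\label{thm.comp}
For every choice of $\Ar$, an $\LL$-sentence is valid iff it is a theorem of $\Sys$.
\end{theorem}

The proof, given in Appendix \ref{app.comp}, carries out each step from $D_i$ to $D_{i+1}$ inside the system. The theorem cannot be improved to strong completeness, since the set $\{\#\top>k\mid k\in\NN\}$ is unsatisfiable while all its finite subsets are satisfiable.

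\section{Lower Bounds and Finite Sets of Agents}\label{sec.lower}

In this section we work in the Presburger case. The \emph{majority fragment} consists of the sentences that use neither $\K_x$ nor $\CK_\phi$, and that count only through $\exists$ and $\Most$.

A \emph{reset net} has places $1,\dots,m$, an initial marking $c_0\in\{0,1\}^m$, and finitely many transitions $\nu=(I,Z,O)$, where $I$, $Z$ and $O$ are sets of places. The transition $\nu$ is enabled at a marking $c\in\NN^m$ if $c(i)\ge1$ for all $i\in I$. It produces a marking $\nu(c)$ by removing a token from each place in $I$, then emptying the places in $Z$, and then adding a token to each place in $O$. The net is \emph{bounded} if only finitely many markings are reachable from $c_0$. We use two known results.\footnote{Reset nets are usually allowed arbitrary arc weights and initial markings, and coverability is usually asked for an arbitrary target marking. Splitting transitions into unit steps, sequenced by extra control places, reduces both problems to the form used here.}
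\begin{itemize}
\item It is \textsc{Ackermann}-hard to decide whether some reachable marking has a token on a given place \cite{Schnoebelen}.
\item It is undecidable whether a reset net is bounded \cite{DFS}.
\end{itemize}

We store two markings in each facet. Take predicates $r^b_i$ for $b\in\{0,1\}$ and $1\le i\le m$, and let $c^b_F$ be the marking with $c^b_F(i)=|\ext{r^b_i}{F}|$.

\begin{lemma}\label{lem.net}
From a reset net $\Net$, one can compute in polynomial time a sentence $\gamma_\Net$ of the majority fragment such that:
\begin{itemize}
\item[(i)] if $\gamma_\Net$ is true at some facet of a model, then for every reachable marking $c$ there are $b$ and $F$ with $c\le c^b_F$;
\item[(ii)] $\gamma_\Net$ is true at some facet of a model in which every $c^b_F$ is reachable, and this model can be chosen finite and pure if $\Net$ is bounded.
\end{itemize}
\end{lemma}

\begin{proof}
We first allow comparisons $\#\phi\ge\#\psi$. Let $\rho^b=\bigvee_ir^b_i$, and fix an agent $e$. For a set $J$ of places, let $e^J_i$ be $x\doteq e$ if $i\in J$, and $\bot$ otherwise. For $\nu=(I,Z,O)$, put
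\[
\mathit{step}^b_\nu=\bigwedge_{i\notin Z}\#(r^{1-b}_i\vee e^I_i)\ge\#(r^b_i\vee e^O_i)\ \wedge\bigwedge_{i\in Z\cap O}\exists r^{1-b}_i.
\]
Consider the sentence
\[
\bigwedge_{c_0(i)=1}\exists r^0_i\ \wedge\ \K_\bot\exists(x\doteq e\wedge\neg\rho^0\wedge\neg\rho^1)\ \wedge\ \K_\bot\bigwedge_{b}\ \bigwedge_{\nu=(I,Z,O)}\Big(\bigwedge_{i\in I}\exists r^b_i\to\neg\K_{\rho^b}\neg\mathit{step}^b_\nu\Big).
\]

For (i), we use induction on the length of a run. The first conjunct takes care of $c_0$. Suppose that $c\le c^b_F$ and that $\nu$ is enabled at $c$. The third conjunct gives a facet $G\supseteq\ext{\rho^b}{F}$ with $G\Vdash\mathit{step}^b_\nu$. Predicates are local, so $c\le c^b_F\le c^b_G$. By the second conjunct, adding $e$ to one of the sets $\ext{r^b_i}{G}$ or $\ext{r^{1-b}_i}{G}$ increases its size by exactly one. Hence $\mathit{step}^b_\nu$ yields $\nu(c)\le c^{1-b}_G$.

For (ii), take one facet for each pair $(c^0,c^1)$ of reachable markings. Its \emph{shared} vertices are a fixed vertex of color $e$, and the triples $(b,i,j)$ with $1\le j\le c^b(i)$. The triple $(b,i,j)$ satisfies $r^b_i$ and no other predicate, and distinct shared vertices have distinct colors. We add to each facet as many \emph{private} vertices as it has shared ones. These have new colors, lie in no other facet, and satisfy no $r^b_i$. They make the facets pairwise incomparable.

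If $\Net$ is bounded, we choose the private vertices differently. The total number $l$ of shared vertices is finite. We fix $2l$ colors, including those of the shared vertices, and fill each facet with private vertices of its missing colors. The resulting model is finite and pure.

In both cases the sentence holds at the facet for $(c_0,c_0)$. Indeed, a witness for $\neg\K_{\rho^b}\neg\mathit{step}^b_\nu$ is obtained by keeping $c^b$ and replacing $c^{1-b}$ by $\nu(c^b)$.

Finally, we obtain $\gamma_\Net$ by replacing each comparison $\#\phi\ge\#\psi$ with
\[
\neg\exists(h\wedge\psi)\wedge\neg\Most(\psi\vee h)\wedge\neg\Most\neg(\phi\vee h),
\]
using a new predicate $h$ each time. This implies $\#\psi+\#h\le\frac12\#\top\le\#\phi+\#h$, and hence the original comparison. The comparisons occur only positively, so (i) is preserved. In the models for (ii), each facet $F$ has even size, at least half of its vertices are private, and $\phi$ and $\psi$ hold only of shared vertices. So we can let $h$ hold of exactly $\frac12|F|-|\ext{\psi}{F}|$ private vertices of $F$, and of no shared vertex. The replacement is then equivalent to the comparison at every facet, so (ii) is preserved.
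\end{proof}

\begin{theorem}\label{thm.ack}
In the Presburger case, satisfiability of $\LL$-sentences is \textsc{Ackermann}-complete. Hardness already holds for the majority fragment.
\end{theorem}

\begin{proof}
By Lemma \ref{lem.net}, $\gamma_\Net\wedge\K_\bot\neg\exists(r^0_i\vee r^1_i)$ is satisfiable iff no reachable marking has a token on place $i$. Since \textsc{Ackermann} is closed under complement, this gives hardness. Membership is Proposition \ref{prop.upper}.
\end{proof}

\begin{theorem}\label{thm.fin}
Let $\mathcal{K}$ be a class of bounded models that contains all finite pure models. Then the set of sentences of the majority fragment that are valid on $\mathcal{K}$ is not recursively enumerable. In particular, this holds for the models with finitely many agents, for the finite models, and for the pure models.
\end{theorem}

\begin{proof}
By Lemma \ref{lem.net}, $\Net$ is unbounded iff $\neg\gamma_\Net$ is valid on $\mathcal{K}$. Boundedness is recursively enumerable, since we can generate reachable markings until no new one appears. It is also undecidable, so unboundedness is not recursively enumerable.
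\end{proof}

Thus $\Sys$ is a sound and decidable way of proving sentences for all finite sets of agents at once, and no effective system can prove exactly the sentences that hold for all such sets.

Common knowledge iterates the knowledge of the individual members of a group. We may also iterate their distributed knowledge, in the spirit of the common distributed knowledge of \cite{BS}. Let $F\Vdash\K^*_\phi\alpha$ iff $F_m\Vdash\alpha$ for all $m\ge0$ and all $F=F_0,\dots,F_m$ with $\ext{\phi}{F_j}\subseteq F_{j+1}$ for each $j<m$. Paths of this kind carry numbers from facet to facet, so they cannot be read off from shadows. Appendix \ref{app.star} shows that this obstacle is real:

\begin{theorem}\label{thm.star}
In the Presburger case, satisfiability over all models is undecidable for $\LL$ extended with $\K^*_\phi$.
\end{theorem}

\section{Conclusion}\label{sec.con}

We added counting to a one-variable language for intensional groups on impure simplicial complexes. With Presburger constraints, infinitely many agents and finite facets, the resulting logic is decidable, \textsc{Ackermann}-complete and weakly axiomatizable. The logic of all finite sets of agents has no effective axiomatization. So the assumption that the number of participants has a commonly known bound, even an unspecified one, is what separates the undecidable logic from the decidable one.

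Several questions remain. Given the high complexity, one would like to find elementary fragments that still express the threshold arguments of actual protocols. Our results concern validity over all complexes, so the complexes generated by a given protocol, for a growing number of agents, need a separate study.

Our groups are defined without parameters. It is natural to ask what happens with an operator saying that \emph{every} quorum has distributed knowledge of a sentence. Such an operator inspects faces that are not unions of types, and our descriptions do not record what these faces know.

Finally, one could give the agents ordered identifiers or place them in a network. Dickson's Lemma would then have to be replaced by a well-quasi-order on labeled words or graphs.

\begin{thebibliography}{99}\small
\bibitem{ACJT} P. A. Abdulla, K. \v{C}er\=ans, B. Jonsson \& Y.-K. Tsay (1996): \emph{General decidability theorems for infinite-state systems}. LICS 1996.
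\bibitem{AHKMW} A. Artale, C. Hampson, R. Kontchakov, A. Mazzullo \& F. Wolter (2025): \emph{Decidability in first-order modal logic with non-rigid constants and definite descriptions}. arXiv:2509.08165.
\bibitem{BS} A. Baltag \& S. Smets (2020): \emph{Learning what others know}. LPAR 2020. arXiv:2109.07255.
\bibitem{vBI} J. van Benthem \& T. Icard (2023): \emph{Interleaving logic and counting}. Bulletin of Symbolic Logic 29. arXiv:2507.05219.
\bibitem{BCR} M. B\'ilkov\'a, Z. Christoff \& O. Roy (2021): \emph{Revisiting epistemic logic with names}. TARK 2021. arXiv:2106.11493.
\bibitem{DL} S. Demri \& R. Lazi\'c (2009): \emph{LTL with the freeze quantifier and register automata}. ACM Transactions on Computational Logic 10. arXiv:cs/0610027.
\bibitem{vD} H. van Ditmarsch (2021): \emph{Wanted dead or alive: epistemic logic for impure simplicial complexes}. WoLLIC 2021.
\bibitem{DFS} C. Dufourd, A. Finkel \& Ph. Schnoebelen (1998): \emph{Reset nets between decidability and undecidability}. ICALP 1998.
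\bibitem{FHV} R. Fagin, J. Y. Halpern \& M. Y. Vardi (1992): \emph{What can machines know? On the properties of knowledge in distributed systems}. Journal of the ACM 39.
\bibitem{FFSS} D. Figueira, S. Figueira, S. Schmitz \& Ph. Schnoebelen (2011): \emph{Ackermannian and primitive-recursive bounds with Dickson's Lemma}. LICS 2011. arXiv:1007.2989.
\bibitem{GKWZ} D. Gabelaia, A. Kurucz, F. Wolter \& M. Zakharyaschev (2006): \emph{Non-primitive recursive decidability of products of modal logics with expanding domains}. Annals of Pure and Applied Logic 142.
\bibitem{GLR21} \'E. Goubault, J. Ledent \& S. Rajsbaum (2021): \emph{A simplicial complex model for dynamic epistemic logic to study distributed task computability}. Information and Computation 278.
\bibitem{GLR22} \'E. Goubault, J. Ledent \& S. Rajsbaum (2022): \emph{A simplicial model for $\mathrm{KB4}_n$: epistemic logic with agents that may die}. STACS 2022.
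\bibitem{GH} A. J. Grove \& J. Y. Halpern (1993): \emph{Naming and identity in epistemic logics, Part I: the propositional case}. Journal of Logic and Computation 3.
\bibitem{HS} J. Y. Halpern \& R. A. Shore (2004): \emph{Reasoning about common knowledge with infinitely many agents}. Information and Computation 191. arXiv:cs/9909014.
\bibitem{HKR} M. Herlihy, D. Kozlov \& S. Rajsbaum (2013): \emph{Distributed Computing Through Combinatorial Topology}. Morgan Kaufmann.
\bibitem{HuS} M. Humml \& L. Schr\"oder (2023): \emph{Common knowledge of abstract groups}. AAAI 2023. arXiv:2211.16284.
\bibitem{KW} P. Khanchandani \& R. Wattenhofer (2021): \emph{Byzantine agreement with unknown participants and failures}. arXiv:2102.10442.
\bibitem{MT} M. Merritt \& G. Taubenfeld (2013): \emph{Computing with infinitely many processes}. Information and Computation 233.
\bibitem{MoT} Y. Moses \& M. R. Tuttle (1988): \emph{Programming simultaneous actions using common knowledge}. Algorithmica 3.
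\bibitem{NT} P. Naumov \& J. Tao (2019): \emph{Everyone knows that someone knows: quantifiers over epistemic agents}. Review of Symbolic Logic 12.
\bibitem{Oppen} D. C. Oppen (1978): \emph{A $2^{2^{2^{pn}}}$ upper bound on the complexity of Presburger arithmetic}. Journal of Computer and System Sciences 16.
\bibitem{PR} A. Padmanabha \& R. Ramanujam (2019): \emph{Two variable fragment of term modal logic}. MFCS 2019.
\bibitem{Pratt} V. R. Pratt (1979): \emph{Models of program logics}. FOCS 1979.
\bibitem{Schmitz} S. Schmitz (2016): \emph{Complexity hierarchies beyond Elementary}. ACM Transactions on Computation Theory 8.
\bibitem{Schnoebelen} Ph. Schnoebelen (2010): \emph{Revisiting Ackermann-hardness for lossy counter machines and reset Petri nets}. MFCS 2010.
\bibitem{Yang} Y. Yang (2025): \emph{Impure simplicial complex and term-modal logic with assignment operators}. TARK 2025, EPTCS 437.
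\end{thebibliography}

\appendix
\section{Appendix}\label{sec.app}

\subsection{Proof of Theorem \ref{thm.quasi}}\label{app.quasi}

The direction from left to right follows from the next lemma.

\begin{lemma}
The descriptions of the facets of a model form a quasi-model.
\end{lemma}

\begin{proof}
Let $F$ be a facet. Since $\kappa_F(T)$ is the set of members of $B$ true at $F$, each subformula $\phi$ of $\alpha_0$ has the same extension at $F$ as $\phi^{\kappa_F}$. Conditions (C1)--(C4) now restate the semantics.

For (Q1), let $\beta\in\kappa_F(T)\setminus\kappa_F(\sigma)$. Some facet $G\supseteq\ext{\sigma}{F}$ falsifies $\beta$, which gives (S3). As $G\ne F$, the set $\ext{\sigma}{F}$ is a proper subset of $G$. Types are local, so (S1) follows. Moreover, $\ext{\tau\cap\sigma}{F}\subseteq\ext{\tau}{G}$, and these sets are equal if they have the same size. This gives (S2).

For (Q2), let $v\in F$ have type $t$, and let $\beta\in\kappa_F(T)\setminus\kn(t)$. Some facet $G$ containing $v$ falsifies $\beta$, so $G\ne F$. Two distinct facets that share $v$ both have more than one vertex, and $\kappa_F(\emptyset)=\kappa_G(\emptyset)$. Hence their descriptions are related by $\sim_t$.

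For (Q3), take a shortest sequence of facets that refutes $\CK_\phi\beta$ at $F$. Consecutive facets in it are distinct. So, as for (Q2), their descriptions form a $(\phi,\beta)$-path.
\end{proof}

For the converse, let $D$ be a quasi-model with a member whose profile has $\alpha_0\in\kappa(T)$. We build a tree. Each node $s$ carries a description $d_s=(n_s,\kappa_s)\in D$ and a finite set $F_s$ of vertices. Each vertex receives a type as its label when it is created, and $F_s$ has exactly $n_s(t)$ vertices labeled $t$. We write $F_s\res\tau$ for the set of vertices of $F_s$ with label in $\tau$.

The root carries the given member of $D$ and new vertices. A node $s$ has children of two kinds. Each child $s'$ inherits a subset of $F_s$, called the \emph{joint} of the edge.
\begin{itemize}
\item[(a)] For each $\sigma$ and each $\beta\in\kappa_s(T)\setminus\kappa_s(\sigma)$, there is a child whose description serves $(n_s\res\sigma,\kappa_s^\sigma,\beta)$. Such a description exists by (Q1). The joint is $F_s\res\sigma$.
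\item[(b)] For each $v\in F_s$, with label $t$, and each $d'\in D$ with $d_s\sim_td'$, there is a child with description $d'$. The joint is $\{v\}$.
\end{itemize}
The set $F_{s'}$ consists of the joint and of as many new vertices of each type as $n_{s'}$ requires. This is possible by (S1) and by the definition of $\sim_t$.

Each joint is a proper subset of both $F_s$ and $F_{s'}$. For (b), this is part of the definition of $\sim_t$. For (a), it follows from (S1) for $F_{s'}$. It also holds for $F_s$, since $\supp(n_s)\subseteq\sigma$ would give $\kappa_s(T)\subseteq\kappa_s(\sigma)$ by (C2).

A vertex is created at one node and passes to others only through joints. Therefore
\begin{equation}\label{eq.joint}
F_s\cap F_{s'}\text{ is contained in every joint on the path between $s$ and $s'$.}
\end{equation}
It follows that the sets $F_s$ for distinct nodes are incomparable. So they are exactly the facets of the complex formed by their non-empty subsets.

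We interpret the predicates of $\alpha_0$ according to the labels, and all others as empty. A vertex whose label makes $x\doteq a$ true gets the color $a$. The other vertices get pairwise distinct colors not mentioned in $\alpha_0$, which is possible because the tree is countable and $\mathbf{A}$ is infinite. By (C1), the coloring is well defined and injective on facets. So we have a model.

\begin{lemma}\label{lem.vertex}
Let $v$ have label $t$, and let $\beta\in B$. Then $\beta\in\kn(t)$ iff $\beta\in\kappa_s(T)$ for all $s$ with $v\in F_s$.
\end{lemma}

\begin{proof}
From left to right, use (C3) and (C2). For the converse, let $\beta\notin\kn(t)$ and $v\in F_s$. Either $\beta\notin\kappa_s(T)$, or (Q2) gives a child $s'$ of kind (b) with $v\in F_{s'}$ and $\beta\notin\kappa_{s'}(T)$.
\end{proof}

\begin{lemma}\label{lem.face}
For each node $s$, $\tau\subseteq T$ and $\beta\in B$, we have $\beta\in\kappa_s(\tau)$ iff $\beta\in\kappa_{s'}(T)$ for all $s'$ with $F_s\res\tau\subseteq F_{s'}$.
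\end{lemma}

\begin{proof}
If $\beta\notin\kappa_s(\tau)$, then either $s$ itself or a child of kind (a) refutes the right-hand side.

Now let $\beta\in\kappa_s(\tau)$, put $X=F_s\res\tau$, and suppose that $X\subseteq F_{s'}$. By (C2) we may assume $\tau\subseteq\supp(n_s)$, so that every type in $\tau$ labels a vertex of $X$.

If $X=\emptyset$, then $\tau=\emptyset$. The value of the profile at $\emptyset$ is the same at both ends of every edge, by (S2) or by the definition of $\sim_t$. So $\beta\in\kappa_{s'}(\emptyset)\subseteq\kappa_{s'}(T)$.

If $|X|=1$, then $\tau=\{t\}$ with $n_s(t)=1$. So $\beta\in\kn(t)$ by (C3), and Lemma \ref{lem.vertex} applies.

Suppose that $|X|\ge2$. Consider an edge on the path between $s$ and $s'$, with parent $r$ and child $r'$. By \eqref{eq.joint} its joint contains $X$. So the edge is of kind (a), and its joint is $F_r\res\sigma$ for the set $\sigma$ used to create it. Every type in $\tau$ occurs in $X$, so $\tau\subseteq\sigma$. Hence
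\[
X\subseteq F_r\res\tau\subseteq F_{r'}\res\tau.
\]
Moreover, (S2) gives $\kappa_r(\tau)\subseteq\kappa_{r'}(\tau)$, with equality if $F_r\res\tau=F_{r'}\res\tau$.

The path from $s$ to $s'$ first goes towards the root and then away from it. In the first part, $F_{r'}\res\tau=X$ implies $F_r\res\tau=X$. So, by induction, the value of the profile at $\tau$ is constant along this part. In the second part it can only grow. Thus $\beta\in\kappa_{s'}(\tau)\subseteq\kappa_{s'}(T)$.
\end{proof}

\begin{lemma}[Truth]
For every subformula $\phi$ of $\alpha_0$ and every node $s$, $\ext{\phi}{F_s}=F_s\res\phi^{\kappa_s}$. In particular, for $\beta\in B$, $F_s\Vdash\beta$ iff $\beta\in\kappa_s(T)$.
\end{lemma}

\begin{proof}
We use induction on $\phi$, for all nodes at once. The cases of $p_x$ and $x\doteq a$ hold by construction. The Boolean and counting cases follow from the definition of $\phi^{\kappa_s}$ and from (C4). The case of $\K_x\beta$ follows from Lemma \ref{lem.vertex}. For $\K_\psi\beta$, we have $\ext{\psi}{F_s}=F_s\res\psi^{\kappa_s}$ by the induction hypothesis, and we apply Lemma \ref{lem.face} and (C4).

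Suppose that $\CK_\psi\beta\in\kappa_s(T)$, and let $v\in\ext{\psi}{F_s}\cap F_{s'}$. The label $t$ of $v$ lies in $\psi^{\kappa_s}\cap\supp(n_s)$. So $\CK_\psi\beta\in\kn(t)$ by (C4), and $\CK_\psi\beta\in\kappa_{s'}(T)$ by Lemma \ref{lem.vertex}. Thus $\CK_\psi\beta$ belongs to $\kappa_r(T)$ for every node $r$ reachable in such steps, and by (C4) so does $\beta$. By the induction hypothesis, $F_s\Vdash\CK_\psi\beta$.

Suppose that $\CK_\psi\beta\notin\kappa_s(T)$. Then (Q3) gives a $(\psi,\beta)$-path from $d_s$. We can follow it from $s$ along edges of kind (b), choosing at each step a joint of the required type. By the induction hypothesis, the resulting sequence of facets refutes $\CK_\psi\beta$ at $F_s$.
\end{proof}

Hence $\alpha_0$ is true at the facet of the root, which proves Theorem \ref{thm.quasi}.

\subsection{Proof of Proposition \ref{prop.upper}}\label{app.upper}

We use two known bounds. First, quantifiers can be eliminated from Presburger formulas in elementary time \cite{Oppen}. Consequently, if such a formula defines a finite set of vectors, then their entries are bounded by an elementary function of its length. To see this, project to one coordinate and eliminate quantifiers: the resulting set is periodic beyond the largest constant, and it is finite.

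Second, call a sequence $w_0,w_1,\dots$ in $\NN^k$ \emph{bad} if there are no $i<j$ with $w_i\le w_j$. The length bounds for Dickson's Lemma \cite{FFSS,Schmitz} give the following. For every strictly increasing primitive recursive $g$ there is a primitive recursive $h$ such that, for all $k$ and $N$, a bad sequence in $\NN^k$ in which the entries of each $w_i$ are at most $g^i(N)$ has length at most $\Ack(h(k+N))$.

\begin{proof}
Let $l$ be the length of $\alpha_0$. The numbers of types, profiles and shadows are elementary in $l$. Let $N_i$ be the maximum of $l$ and of the entries of the minimal elements of $U_i$. In the proof of Lemma \ref{lem.stop}, the definition of $D_0$ has size elementary in $l$, and that of $D_{i+1}$ has size elementary in $N_i$. The same bounds hold for the formulas that define the minimal elements of $U_0$ and $U_{i+1}$. By the first bound above, there is a strictly increasing elementary function $g$, independent of $\alpha_0$, such that $g^{i+1}(l)$ bounds both $N_i$ and the time needed for stage $i$.

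For each $i$ before the procedure stops, choose either a minimal element of $U_{i+1}$ that is not in $U_i$, or a shadow in $\Sh_i\setminus\Sh_{i+1}$. Number the pairs $(\mu,\beta)$ and the shadows together as $1,\dots,J$. Code a request $(u,\mu,\beta)$ as $(u,j,J-j)$ and a shadow as $(0,j,J-j)$, where $j$ is the corresponding number. Let $w_i\in\NN^{|T|+2}$ be the code of the $i$-th choice.

This sequence is bad. Codes with different values of $j$ are incomparable, and no shadow is removed twice. A request above the $i$-th choice lies in $U_{i+1}$, so it cannot be chosen later. The entries of $w_i$ are at most $g^i(N)$, where $N=g^2(l)+J$.

By the second bound, the number of stages is at most $\Ack(h'(l))$ for a primitive recursive $h'$. The total time is primitive recursive in $l$ and in the number of stages. So it is at most $\Ack(h''(l))$ for a primitive recursive $h''$.
\end{proof}

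\subsection{Proof of Theorem \ref{thm.comp}}\label{app.comp}

We begin with soundness. Each facet determines a valuation, so $\ax{COUNT}$ is valid. The rest of Axiom Set I and the rules follow directly from the semantics. Axioms $\ax{TOP}$, $\ax{MAX}$ and $\ax{MAX}_x$ hold because no facet is a proper subset of another. Axiom $\ax{SELF}$ holds because a vertex that satisfies $\lambda$ does so in every facet containing it. For the same reason, $G\supseteq\ext{\lambda}{F}$ implies $\ext{\lambda}{G}\supseteq\ext{\lambda}{F}$, which gives $\ax{SIZE}$ and $\ax{PI}$. If moreover $|\ext{\lambda}{G}|\le k\le|\ext{\lambda}{F}|$, then the two sets are equal, which gives $\ax{NI}$.

For completeness, we use two forms of derived reasoning.
\begin{itemize}
\item[(R1)] Suppose that a sentence is true in all valuations that satisfy some \emph{finite} set of theorems. Then it is a theorem, by $\ax{COUNT}$ and $\ax{MP}$.
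\item[(R2)] If $\vdash\bigwedge_j\delta_j\to\eta$, then $\vdash\bigwedge_j\K_\phi\delta_j\to\K_\phi\eta$. This follows from $\ax{NEC}$, $\ax{MONO}$ and $\ax{K}$.
\end{itemize}

Fix $\alpha_0$, with the notation of Sections \ref{sec.quasi} and \ref{sec.dec}. A valuation has a description $(n,\kappa)$, defined as for facets: $n(t)$ is the number of its elements of type $t$, and $\kappa(\tau)$ is the set of $\beta\in B$ for which it makes $\K_\tau\beta$ true. For a profile $\kappa$, let $\widehat\kappa$ be the conjunction, over all $\tau$, of $\K_\tau\beta$ for $\beta\in\kappa(\tau)$ and of $\neg\K_\tau\beta$ for $\beta\in B\setminus\kappa(\tau)$. For a set $X$ of descriptions defined by formulas $\theta_\kappa$, let
\[
\code{X}=\bigvee_\kappa\big(\widehat\kappa\wedge\theta_\kappa((\#t)_{t\in T})\big).
\]
A valuation satisfies $\code{X}$ iff its description belongs to $X$.

Let $\Gamma$ be the following finite set of axioms. It contains the instances of $\ax{T}$, $\ax{MONO}$, $\ax{MEM}$, $\ax{ONE}$ and $\ax{TOP}$ in which $\alpha\in B$, and in which $\phi$ and $\psi$ are sets of types, subformulas of $\alpha_0$, or $\top$. It also contains $\ax{FIX}$ for each $\CK_\phi\beta\in B$. Call a valuation \emph{good} if it satisfies $\Gamma$.

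\begin{lemma}\label{lem.base}
Let $(n,\kappa)$ be the description of a good valuation. Then $\kappa(T)$ is the set of true members of $B$, every subformula $\phi$ of $\alpha_0$ has the same extension as $\phi^\kappa$, and $(n,\kappa)$ is coherent. In particular, $\vdash\code{D_0}$.
\end{lemma}

\begin{proof}
For $\beta\in B$, the sentences $\beta$, $\K_\top\beta$ and $\K_T\beta$ have the same truth value by $\ax{TOP}$, $\ax{MONO}$ and $\ax{T}$. This gives the first claim, and the second follows by induction on $\phi$. Condition (C1) holds by the definition of a valuation, (C2) by $\ax{MONO}$, and (C3) by $\ax{MEM}$ and $\ax{ONE}$. The Boolean and counting clauses of (C4) follow from the first two claims. The clause for $\K_\phi\beta$ also uses $\ax{MONO}$, and the clause for $\CK_\phi\beta$ uses $\ax{FIX}$. The last claim follows by (R1).
\end{proof}

We want to show that $\vdash\code{D_i}$ implies $\vdash\code{D_{i+1}}$. The next lemma deals with groups, and the one after it with single agents.

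\begin{lemma}\label{lem.group}
Assume $\vdash\code{D_i}$. Let $\beta\in\kappa(T)\setminus\kappa(\sigma)$ and $\supp(u)\subseteq\sigma$, and suppose that $(u,\kappa^\sigma,\beta)\in U_i$. Then $\vdash\neg\delta$, where $\delta=\widehat\kappa\wedge\bigwedge_t\#t\ge u(t)$.
\end{lemma}

\begin{proof}
We claim that $\vdash\delta\to\K_\sigma\eta$ for each of the following sentences $\eta$:
\begin{itemize}
\item[(1)] $\#t\ge u(t)$, for $t\in T$;
\item[(2)] $\#\top>u(T)$;
\item[(3)] $\K_{\tau\cap\sigma}\gamma$, for $\tau\subseteq T$ and $\gamma\in\kappa^\sigma(\tau)$;
\item[(4)] $\#(\tau\cap\sigma)\le u(\tau)\to\neg\K_{\tau\cap\sigma}\gamma$, for $\tau\subseteq T$ and $\gamma\in B\setminus\kappa^\sigma(\tau)$.
\end{itemize}
For (1), use $\ax{SIZE}$ and $\ax{MONO}$ if $t\in\sigma$; otherwise $u(t)=0$ and (R2) applies. For (2), note that $\widehat\kappa$ contains $\K_T\beta$ and $\neg\K_\sigma\beta$, so it yields $\exists\neg\sigma$ by $\ax{MONO}$. Since $\delta$ also yields $\#\sigma\ge u(T)$, we can apply $\ax{MAX}$. For (3), use $\ax{PI}$ and $\ax{MONO}$. For (4), note that $u(\tau)=u(\tau\cap\sigma)$, so $\delta$ yields $\#(\tau\cap\sigma)\ge u(\tau)$ and $\neg\K_{\tau\cap\sigma}\gamma$. Now use $\ax{NI}$ and $\ax{MONO}$.

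Consider a good valuation that satisfies $\code{D_i}$ and (1)--(4), and let $(n',\kappa')\in D_i$ be its description. We check (S1) and (S2) for the request $(u,\kappa^\sigma,\beta)$. Condition (S1) is given by (1) and (2). By (3) and (C2),
\[
\kappa^\sigma(\tau)\subseteq\kappa'(\tau\cap\sigma)\subseteq\kappa'(\tau).
\]
Suppose that $n'(\tau)=u(\tau)$. As $u\le n'$, the two vectors agree on $\tau$. Hence $n'(\tau\setminus\sigma)=0$ and $n'(\tau\cap\sigma)=u(\tau)$. The first equation gives $\kappa'(\tau)\subseteq\kappa'(\tau\cap\sigma)$ by (C2). The second gives $\kappa'(\tau\cap\sigma)\subseteq\kappa^\sigma(\tau)$ by (4). So (S2) holds.

No member of $D_i$ serves the request, so (S3) fails. That is, the valuation satisfies $\beta$. By (R1), the sentences (1)--(4) provably imply $\beta$. By (R2), $\vdash\delta\to\K_\sigma\beta$. But $\neg\K_\sigma\beta$ is a conjunct of $\delta$.
\end{proof}

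For $E\subseteq B$, let $\widehat E$ be the conjunction of $\K_\bot\gamma$ for $\gamma\in E$ and of $\neg\K_\bot\gamma$ for $\gamma\in B\setminus E$.

\begin{lemma}\label{lem.agent}
Assume $\vdash\code{D_i}$, and let $t\in T$ and $E\subseteq B$. Suppose that a sentence $\eta$ is true in every good valuation whose description $(n',\kappa')$ lies in $D_i$ and satisfies $n'(t)\ge1$, $n'(T)>1$ and $\kappa'(\emptyset)=E$. Then
\[
\vdash(\widehat E\wedge\#\top>1)\to\forall(t\to\K_x\eta).
\]
\end{lemma}

\begin{proof}
Let $\lambda$ be the local formula $t\wedge\K_x(\#\top>1)$. By $\ax{MEM}$ and $\ax{T}$, $\vdash\exists\lambda\to(\exists t\wedge\#\top>1)$. So the hypothesis and (R1) give $\vdash\widehat E\to(\exists\lambda\to\eta)$. Applying $\ax{PI}$ and $\ax{NI}$ to the local formula $\bot$, with $k=0$, we get $\vdash\widehat E\to\K_\bot\widehat E$. Hence $\vdash\widehat E\to\K_\bot(\exists\lambda\to\eta)$ by (R2), and $\vdash\widehat E\to\forall(\lambda\to\K_x\eta)$ by $\ax{SELF}$. Finally, $\vdash\#\top>1\to\forall(t\to\lambda)$ by $\ax{MAX}_x$.
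\end{proof}

\begin{lemma}\label{lem.step}
If $\vdash\code{D_i}$, then $\vdash\code{D_{i+1}}$.
\end{lemma}

\begin{proof}
Consider a good valuation with description $d=(n,\kappa)\in D_i\setminus D_{i+1}$. Then $d$ violates one of (Q1)--(Q3) relative to $D_i$. We show that the valuation falsifies a theorem, taken from a finite set that does not depend on the valuation. The lemma then follows by (R1).

\emph{Case (Q1).} Some request $(n\res\sigma,\kappa^\sigma,\beta)$ issued by $d$ lies above a minimal element $(u,\kappa^\sigma,\beta)$ of $U_i$. The valuation falsifies the corresponding theorem $\neg\delta$ of Lemma \ref{lem.group}. There are finitely many such theorems, because $U_i$ has finitely many minimal elements.

\emph{Case (Q2).} Suppose that the condition fails for $t$ and $\beta$. Then $n(T)>1$, since otherwise $\kappa(T)=\kn(t)$ by (C2) and (C3). So the failure of (Q2) gives the hypothesis of Lemma \ref{lem.agent} for $t$, $E=\kappa(\emptyset)$ and $\eta=\beta$. The valuation falsifies the resulting theorem, since it has an element of type $t$ and $\beta\notin\kn(t)$. There are finitely many triples $(t,E,\beta)$.

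\emph{Case (Q3).} Suppose that the condition fails for $\CK_\phi\beta$. Let $X$ be the set of members of $D_i$ from which there is no $(\phi,\beta)$-path through $D_i$. Within $D_i$, membership in $X$ depends only on the shadow, so $X$ is definable. Put $\gamma=\code{X}$. The valuation falsifies $\gamma\to\CK_\phi\beta$, and there is one such sentence for each $\CK_\phi\beta\in B$. To see that it is a theorem, it suffices by $\ax{IND}$ to prove
\begin{equation}\label{eq.ind}
\gamma\to(\beta\wedge\forall(\phi\to\K_x\gamma)).
\end{equation}

We use (R1) again. By $\ax{TOP}$ and $\ax{ONE}$, $\vdash(\gamma\wedge\#\top=1)\to\forall\,\K_x\gamma$. Take a good valuation that satisfies $\gamma$, this theorem, and the finitely many theorems that Lemma \ref{lem.agent} provides for $\eta=\gamma$. Let $d_1=(n_1,\kappa_1)\in X$ be its description. There is no $(\phi,\beta)$-path of length $0$ from $d_1$, so $\beta$ is true. If $n_1(T)=1$, we are done.

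Otherwise, let $t\in\phi^{\kappa_1}\cap\supp(n_1)$. Every $d'\in D_i$ with $d_1\sim_td'$ belongs to $X$, since a path from $d'$ would extend to a path from $d_1$. So Lemma \ref{lem.agent} applies to $t$, $E=\kappa_1(\emptyset)$ and $\gamma$, and the valuation satisfies $\forall(t\to\K_x\gamma)$. Since $\phi$ has the same extension as $\phi^{\kappa_1}$, it satisfies $\forall(\phi\to\K_x\gamma)$. This proves \eqref{eq.ind}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm.comp}]
Soundness was checked above. Let $\alpha$ be valid, and put $\alpha_0=\neg\alpha$. By Lemmas \ref{lem.base} and \ref{lem.step}, $\vdash\code{D_m}$, where $D_m$ is the quasi-model of Lemma \ref{lem.stop}. By Theorem \ref{thm.quasi}, no member of $D_m$ has $\alpha_0\in\kappa(T)$. So every good valuation that satisfies $\code{D_m}$ satisfies $\alpha$. By (R1), $\vdash\alpha$.
\end{proof}

\subsection{Proof of Theorem \ref{thm.star}}\label{app.star}

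Consider a counter machine with increments, decrements and zero tests, with a finite set $Q$ of states, some of which are accepting. A configuration consists of a state and a vector of counter values. The initial configuration $z_0$ has the initial state and all counters zero. Write $z\le z'$ if the states agree and each counter in $z$ is at most its value in $z'$. Write $z\leadsto z'$ if the machine has a step from some configuration $\ge z$ to some configuration $\le z'$. It is undecidable whether there is an infinite run $z_0\leadsto z_1\leadsto\cdots$ that visits accepting states infinitely often \cite[Theorem 2.9(b)]{DL}.

\begin{proof}
Take agents $e_0,e_1$, a predicate for each state in $Q$, predicates $r^0_i,r^1_i$ for each counter $i$, and one more predicate $p$. Let $\rho^b=(x\doteq e_b)\vee\bigvee_ir^b_i$. If $e_b$ is alive at $F$ and satisfies exactly one predicate from $Q$, let $z^b(F)$ be the configuration with that state and with counters $|\ext{r^b_i}{F}|$.

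The \emph{phase} of $F$ is $1$ if $F\Vdash\exists p$, and $0$ otherwise. If the phase is $b$, put $\mathit{out}(F)=z^b(F)$ and $\mathit{in}(F)=z^{1-b}(F)$. Since $\leadsto$ is Presburger-definable, there is a sentence $\varepsilon$ saying that both configurations are defined and that $\mathit{in}(F)\leadsto\mathit{out}(F)$. Let $\mathit{init}$ say that $\mathit{in}(F)=z_0$, and let $\mathit{acc}$ say that the state of $\mathit{out}(F)$ is accepting. With $\phi=(\exists p\wedge\rho^1)\vee(\neg\exists p\wedge\rho^0)$, consider
\[
\mathit{init}\wedge\K_\bot\big(\varepsilon\wedge\neg\K^*_\phi\exists p\wedge\neg\K^*_\phi\neg\exists p\wedge\neg\K^*_\phi\neg\mathit{acc}\big).
\]

Suppose that this sentence holds at $F_0$. Using the last three conjuncts in turn, we obtain an infinite sequence $F_0,F_1,\dots$ with $\ext{\phi}{F_j}\subseteq F_{j+1}$, in which each phase and $\mathit{acc}$ occur infinitely often. If $F_j$ has phase $b$, then $\mathit{out}(F_j)\le z^b(F_{j+1})$. So $\mathit{out}(F_j)\le\mathit{out}(F_{j+1})$ when the phase is unchanged, and $\mathit{out}(F_j)\le\mathit{in}(F_{j+1})\leadsto\mathit{out}(F_{j+1})$ when it changes.

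Cut the sequence into maximal blocks of constant phase. Since $z\le z'\leadsto z''$ implies $z\leadsto z''$, the configuration $z_0$ followed by the outputs of the first facets of the blocks is an infinite run. The output state is constant within each block, so this run visits accepting states infinitely often.

Conversely, let $z_0\leadsto z_1\leadsto\cdots$ be such a run. Choose pairwise disjoint sets $S_j$ of vertices, where $S_j$ encodes $z_j$ by a vertex of color $e_b$ and by vertices satisfying the predicates $r^b_i$, for $b=j\bmod2$. For $j\ge1$, let $F_j=S_{j-1}\cup S_j\cup\{v_j\}$, where $v_j$ is a new vertex. Let $p$ hold exactly of the $v_j$ with $j$ odd, and give the vertices not yet colored distinct new colors. The sets $F_j$ are the facets of a model. In it, $\mathit{in}(F_j)=z_{j-1}$, $\mathit{out}(F_j)=z_j$ and $\ext{\phi}{F_j}=S_j\subseteq F_{j+1}$. So the sentence holds at $F_1$.
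\end{proof}

\end{document}
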